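# Banach Spaces without Nontrivial Isotone Cones and the Finite-Dimensional Isotone Cones of $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**. We ask whether a Banach space must contain a nonzero isotone cone other than a ray. We prove that the answer is negative for a typical equivalent norm on every separable superreflexive space of dimension at least 3, and we give a sharp smoothness condition under which it is positive. Then we determine all finite-dimensional isotone cones in nonatomic $L_p$ spaces, for $1<p<\infty$ and $p\neq2$.

## 1. Introduction

A cone $K$ in a Banach space $X$ determines both a partial order $\succcurlyeq$ and a metric projection $P_K$. When $P_K$ preserves this order, complementarity problems and variational inequalities on $K$ can be solved by monotone methods. In Euclidean spaces such cones are completely understood. Recall that a *Z-matrix* is a square matrix with nonpositive off-diagonal entries.

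**The Isac–Németh Theorem** ([9]; see also [12, Corollary 1]). *Let $K$ be a pointed closed convex cone that spans a Euclidean space. Then $P_K$ is $\succcurlyeq$-increasing if and only if $K$ is generated by a basis whose Gram matrix is the inverse of a Z-matrix.*

This theorem still underlies recent work on the subject, such as [7]. For Banach spaces, where $P_K$ may be set-valued, Li [10] introduced downward and upward isotone cones and proved best approximation theorems on them. His examples, including those of Kong, Liu and Wu described in [10, Section 4], are positive cones of Banach lattices. The only examples visibly available in an arbitrary space are $\{0\}$ and the rays, which we call *trivial*. To know the scope of the theory, one has to ask:

$$\text{Does every Banach space of dimension at least 2 contain a nontrivial isotone cone?}\tag{1}$$

The cone may have any dimension and may be arbitrarily thin, and it need not span the space. In spite of this freedom, Theorem 4.1 gives the following answer, where "most" refers to Baire category:

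> On a separable superreflexive space of dimension at least 3, most equivalent norms have only trivial downward or upward isotone cones.

For these norms, the theorems of [10] on isotone cones apply to nothing larger than a ray. In an arbitrary separable space of dimension at least 3, we prove the same for finite-dimensional cones (Theorem 4.2). We do not know whether superreflexivity is needed to exclude infinite-dimensional cones.

In Section 5 we show that the answer to (1) is positive in dimension 2. It is also positive when the moduli of convexity and smoothness are both of power type 2, and this order of smoothness cannot be relaxed. In Section 6 we prove a counterpart of the Isac–Németh Theorem in nonatomic $L_p$: for $p\ne2$, the finite-dimensional isotone cones form an explicit list that does not depend on $p$.

To our knowledge, neither question (1) nor this classification has been considered before. The closest earlier results concern the irregularity of typical convex bodies. Most finite-dimensional norms admit no nontrivial linear projection of norm one [2]. Typical convex bodies have no planar shadow boundaries [16], and many of their shadow boundaries have infinite measure [6, 15]. A non-Lipschitz metric projection in dimension 3 is constructed in [1]. Here we need a local irregularity of *every* shadow boundary, in infinite dimensions as well, and a proof that it rules out isotone cones.

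## 2. Preliminaries

All spaces are real. A *wedge* is a nonempty closed convex set that is invariant under multiplication by nonnegative scalars. A *cone* is a wedge $K$ with $K\cap(-K)=\{0\}$, and $x\preccurlyeq y$ means $y-x\in K$. The dimension of $K$ is that of its linear span. For a wedge $W$, let $W^*$ be the set of functionals in $X^*$ that are nonnegative on $W$. Let $P_C(x)$ be the set of points of $C$ nearest to $x$.

Suppose that $P_K$ has nonempty values. Following [10], $K$ is *downward isotone* if, whenever $x\preccurlyeq y$, each point of $P_K(y)$ lies above a point of $P_K(x)$. It is *upward isotone* if, whenever $x\preccurlyeq y$, each point of $P_K(x)$ lies below a point of $P_K(y)$. When $P_K$ is single-valued, as it is for a strictly convex norm, both conditions say that $P_K$ is increasing, and we simply call $K$ *isotone*.

A ray $K=\mathbb R_+e$ always satisfies both conditions. Indeed, the minimizers of $\lambda\mapsto\|x-\lambda e\|$ form an interval $[\alpha,\beta]$ that moves to the right as $x$ increases, and $P_K(x)=[\alpha^+,\beta^+]e$.

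We use three standard facts.

**(F1)** Let $C$ be nonempty, closed and convex. Suppose that $X$ is uniformly convex, or that $X$ is strictly convex and $C$ is finite-dimensional. Then $P_C$ is single-valued and continuous, and every minimizing sequence for $x$ in $C$ converges to $P_C(x)$.

**(F2)** If $W$ is a wedge, $x\notin W$ and $x'\in P_W(x)$, then some $\varphi\in W^*$ satisfies $\|\varphi\|=1$, $\varphi(x')=0$ and $\varphi(x'-x)=\|x'-x\|$ (see [10, Lemma 2.1]).

**(F3)** If finite convex functions on $\mathbb R^n$ converge pointwise to a strictly convex coercive function, then their minimizers over a fixed wedge converge to the minimizer of the limit.

Let $\mathcal N(X)$ be the set of equivalent norms on $X$, with the metric
$$d(M,N)=\sup_{\|x\|\le1}|M(x)-N(x)|.$$
It is open in the complete metric space of continuous seminorms, so it is a Baire space. A property holds for *most* norms if it holds on a residual, and hence dense, subset of $\mathcal N(X)$.

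**Lemma 2.1** (Fabian, Zajíček and Zizler [5]). *If $\mathcal N(X)$ contains a strictly (uniformly) convex norm $U$, then most equivalent norms are strictly (uniformly) convex.*

*Proof.* We recall the argument. Let $\mathcal G_j$ be the set of all $N$ such that $\sup_{\|x\|\le1}|N^2-M^2-U^2/i|<i^{-2}$ for some $M\in\mathcal N(X)$ and some $i\ge j$. This set is open and dense. Put $D_N(x,y)=2N(x)^2+2N(y)^2-N(x+y)^2\ge0$. If $N\in\bigcap_j\mathcal G_j$, then, for infinitely many $i$,
$$D_U(x,y)\le iD_N(x,y)+8/i\quad\text{whenever }\|x\|,\|y\|\le1.$$
Hence $D_N=0$ implies $D_U=0$, and $D_N\to0$ implies $D_U\to0$ along bounded sequences. □

A space $X$ is superreflexive exactly when it has an equivalent uniformly convex norm, and then $X^*$ has one too [4]. Applying Lemma 2.1 to $X^*$ and dualizing, we see that the uniformly smooth norms are then dense in $\mathcal N(X)$.

## 3. Isotone cones and arcs in shadows

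In this section we show that a nontrivial isotone cone forces some regularity on the unit sphere.

**Definition 3.1.** The *shadow* of a vector $e\ne0$ is
$$S(e)=\{v\in X:\|v+\lambda e\|\ge\|v\|\text{ for all }\lambda\in\mathbb R\}.$$
For $g\in X^*$, a continuous map $v:[\alpha,\beta]\to X\setminus\{0\}$ is a *$g$-transversal arc* if
$$g(v_\alpha)<0<g(v_\beta)\quad\text{and}\quad g(v_t-v_s)\ge\|v_t-v_s\|\ \text{ for } s\le t.\tag{2}$$
Such an arc meets $\ker g$ in exactly one point, its *crossing point*. An arc is *transversal* if it is $g$-transversal for some $g$.

The unit vectors in $S(e)$ form the shadow boundary of the unit ball in the direction $e$. Shadows depend on the norm. Transversality is the same for all equivalent norms, since $g$ can be rescaled.

**Lemma 3.1.** *Let $K$ be an isotone cone in $X$. Suppose that $X$ is uniformly convex, or that $X$ is strictly convex and $\dim K<\infty$. Let $e\in K\setminus\{0\}$, and let $W$ be the closure of $K+\mathbb Re$. Then*

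(a) *$0\preccurlyeq x\preccurlyeq y$ implies $\|x\|\le\|y\|$;*

(b) *$P_W$ is increasing for the order induced by $K$;*

(c) *$P_W(x)-x\in S(e)$ for every $x\in X$.*

*Proof.* In (a) we have $P_K(-x)\preccurlyeq P_K(0)=0$, so $P_K(-x)=0$. Comparison with the point $y-x\in K$ gives $\|x\|\le\|y\|$.

The sets $K-me$, $m=1,2,\dots$, increase and have union $K+\mathbb Re$. Their metric projections $x\mapsto P_K(x+me)-me$ are increasing, and they converge pointwise to $P_W$ by (F1). Since $K$ is closed, (b) follows. Part (c) follows from $W+\mathbb Re=W$. □

**Lemma 3.2.** *Let $X$ be strictly convex, let $K$ be an isotone cone with $2\le\dim K<\infty$, and let $Y=\operatorname{span}K$. There are a cone $C\subseteq Y$ and $e\in C\setminus\{0\}$ with the following property. For every $z\ne0$ with $P_Y(z)=0$, there is a continuous map $v:[-1,1]\to S(e)\setminus\{0\}$ such that*
$$v_0=z\quad\text{and}\quad v_t-v_s\in C\setminus\{0\}\ \text{ for }s<t.$$

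*Proof.* Choose a Euclidean ball of $Y$ that lies in $K$ and touches the relative boundary of $K$, say at $e$. The closure $W$ of $K+\mathbb Re$ is the tangent wedge of $K$ at $e$, so it is a half-space of $Y$. Let $L$ be its bounding hyperplane. Then $e\in L$, and $e\neq0$ because $K$ contains no line. Choose $k\in K\setminus L$ and put $C=(K\cap L)-\mathbb R_+k$. This is a cone containing $e$.

Suppose that $P_Y(x)=0$ and $t\le0$. If $P_W(x+tk)$ belonged to $W\setminus L$, it would be a local, and hence a global, nearest point in $Y$. It would then equal $tk$, which is not in $W\setminus L$. Therefore $P_W(x+tk)=P_L(x+tk)$. By Lemma 3.1, $t\mapsto P_L(x+tk)$ is increasing on $(-\infty,0]$. The same holds for $-x$, and $P_L$ is odd, so this map is increasing on all of $\mathbb R$.

Now take $x=-z$ and $v_t=P_L(x+tk)-x-tk$. Then $v_t\in S(e)$ because $e\in L$, and $v_t\neq0$ because $z\notin Y$. Also $v_0=z$, and $v_t-v_s\in(K\cap L)-(t-s)k$ for $s<t$. □

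A cone that spans $X$, or has infinite dimension, needs a different argument. We call $(e,\psi)$ a *supporting pair* of a cone $F$ if $e\in F\setminus\{0\}$, $\psi\in F^*$, $\psi(e)=0$, and $\psi$ does not vanish identically on $F$.

**Lemma 3.3.** *In a uniformly convex space, every cone $F$ with $\dim F\ge2$ has a supporting pair.*

*Proof.* Let $Y$ be the closed span of $F$. Since $Y\setminus\{0\}$ is connected, $F$ has a boundary point $b\ne0$ relative to $Y$. Take $x\in Y\setminus F$ with $\|x-b\|<\|b\|/2$. Then $\|x-b\|<\|x\|$, so $e=P_F(x)\neq0$. The functional given by (F2) vanishes at $e$ but not at $e-x\in Y$, so it does not vanish identically on $F$. □

The next lemma is the main step. Its Lipschitz estimate is the usual one for increasing homogeneous maps, which goes back to Thompson [13].

**Lemma 3.4.** *Let $X$ be uniformly convex, and suppose that no shadow contains a transversal arc. Let $(e,\psi)$ be a supporting pair of an isotone cone $K$. Then*

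(a) *there is $u\in X$ such that $\psi(u)=1$ and $a-\psi(a)u\in K$ for all $a\in K$;*

(b) *every $\varphi\in K^*$ with $\varphi(e)=0$ agrees on $K$ with a multiple of $\psi$.*

*Proof.* Let $W$ be as in Lemma 3.1, so that $W^*=\{\varphi\in K^*:\varphi(e)=0\}$. For $a\in K$, put
$$Q(a)=-P_W(-a),\qquad v(a)=a-Q(a)\in S(e).$$
The map $Q$ is continuous, increasing and positively homogeneous. In particular $Q(a)\in K$, so both $Q(a)$ and $-Q(a)$ belong to $W$. Hence
$$\varphi(v(a))=\varphi(a)\quad\text{for all }\varphi\in W^*,\ a\in K.\tag{3}$$

We claim that the nonzero values of $v$ are positive multiples of one another. Suppose that $v(a)$ and $v(b)$ violate this. By continuity, so do $v(a_0)$ and $v(a_1)$, where $a_0=a+\eta b$, $a_1=b+\eta a$, and $\eta\in(0,1)$ is small. For $0\le t\le1$, put $a_t=(1-t)a_0+ta_1$ and $v_t=v(a_t)$. We have
$$\eta(a+b)\preccurlyeq a_t\preccurlyeq a+b,\qquad\pm(a_1-a_0)\preccurlyeq a+b.$$
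Let $q=Q(a+b)$ and $\kappa=|t-s|/\eta$. Then $a_t\preccurlyeq(1+\kappa)a_s$, which gives $Q(a_t)-Q(a_s)\preccurlyeq\kappa Q(a_s)\preccurlyeq\kappa q$. By symmetry in $s$ and $t$,
$$0\preccurlyeq Q(a_t)-Q(a_s)+\kappa q\preccurlyeq2\kappa q.$$
Lemma 3.1(a) yields $\|Q(a_t)-Q(a_s)\|\le3\kappa\|q\|$. Thus $t\mapsto v_t$ is Lipschitz.

By (F2), there are $\varphi_0,\varphi_1\in W^*$ of norm one with $\varphi_i(v_i)=\|v_i\|$. By (3), the functions $t\mapsto\varphi_i(v_t)$ are affine and nonnegative. Their sum is positive at both endpoints, so $v_t\ne0$ for all $t$. Put $\chi=\varphi_1-\varphi_0$. Strict convexity gives $\chi(v_0)<0<\chi(v_1)$, so $\chi(v_t)$ is affine with positive slope. Since $v_t$ is Lipschitz, a large multiple of $\chi$ satisfies (2). This contradiction proves the claim.

By (3), $\psi\circ v=\psi$ on $K$, and this function is not identically zero. The claim therefore shows that $v(a)=\psi(a)u$ for a fixed $u$ with $\psi(u)=1$. Now (a) follows from $Q(a)\in K$, and (b) follows from (3). □

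**Theorem 3.1.** *Let $X$ be a uniformly convex Banach space with $\dim X\ge3$. If $X$ contains a nontrivial isotone cone $K$, then some shadow contains a transversal arc.*

*Proof.* First let $\dim K=2$, and take $Y$ and $C$ from Lemma 3.2. Choose $x\notin Y$ and put $z=x-P_Y(x)$. Then $z\notin Y$ and $P_Y(z)=0$. Since $C$ is a finite-dimensional cone, there is $g\in X^*$ with $g\ge\|\cdot\|$ on $C$ and $g(z)=0$. The arc of Lemma 3.2 is $g$-transversal.

Now let $\dim K\ge3$, and suppose that no shadow contains a transversal arc. Take a supporting pair $(e,\psi)$ of $K$ and the vector $u$ of Lemma 3.4. The linear map $\Pi x=x-\psi(x)u$ sends $K$ into the cone $F=K\cap\ker\psi$ and fixes $F$ pointwise. Since $K\subseteq F+\mathbb Ru$, we have $\dim F\ge2$. So $F$ has a supporting pair $(e',\theta)$.

Then $(e',\psi)$ is a supporting pair of $K$, and $\theta\circ\Pi\in K^*$ vanishes at $e'$. By Lemma 3.4(b), $\theta\circ\Pi$ is a multiple of $\psi$ on $K$. Hence $\theta$ vanishes on $F$, which is a contradiction. □

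## 4. Typical norms have only trivial isotone cones

In this section we destroy transversal arcs by adding a small ridge to the norm. Here $\|\cdot\|$ is a fixed reference norm, used in (2) and for unit vectors, and $S_N(e)$ is the shadow for the norm $N$.

Let $g\in X^*$, let $m$ be a positive integer, and let $E$ be a nonzero subspace of $X$. Define $\mathcal A(g,m,E)$ to be the set of $N\in\mathcal N(X)$ for which there are

- a vector $e$ with $g(e)=1$ and $\|e\|\le m$, and
- a $g$-transversal arc in $S_N(e)$ whose crossing point is a unit vector of $E$, and on which $g$ takes both values $\pm1/m$.

For a continuous seminorm $M$, put
$$\sigma_M^E(\tau)=\sup\{M(z+u)+M(z-u)-2M(z):\ z\in E,\ \|z\|=1,\ u\in X,\ \|u\|\le\tau\}.$$

**Lemma 4.1.** *Let $N_0\in\mathcal N(X)$, $\varepsilon>0$ and $0<h\le1/(m+1)$, and suppose that $2\sigma^E_{N_0}((m+1)h)\le\varepsilon h$. Then every $N\in\mathcal A(g,m,E)$ satisfies*
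$$d(N,\ N_0+\varepsilon|g|)\ge\varepsilon h/8.$$

*Proof.* Take $e$ and the arc from the definition, and let $z$ be the crossing point. The arc contains points $x,y$ with $g(x)=-h$ and $g(y)=h$. By (2), both lie within distance $h$ of $z$. For a function $f$ on $X$, write
$$\Delta f=f(x+he)+f(y-he)-f(x)-f(y).$$
These four points lie within distance $(m+1)h\le1$ of $z$, so their norms are at most 2. We have $\Delta N\ge0$ because $x,y\in S_N(e)$, while $\Delta|g|=-2h$.

Let $\varphi$ be a subgradient of $N_0$ at $z$, and put $R(u)=N_0(z+u)-N_0(z)-\varphi(u)$. Then $0\le R(u)\le R(u)+R(-u)\le\sigma^E_{N_0}(\|u\|)$. Since $\Delta$ annihilates affine functions, $\Delta N_0\le2\sigma^E_{N_0}((m+1)h)\le\varepsilon h$. Therefore
$$0\le\Delta N\le\varepsilon h-2\varepsilon h+8\,d(N,\ N_0+\varepsilon|g|).\qquad\square$$

**Lemma 4.2.** *If $X$ is superreflexive, or if $\dim E<\infty$, then $\mathcal A(g,m,E)$ is nowhere dense.*

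*Proof.* Suppose that $\sigma^E_{N_0}(\tau)=o(\tau)$. By Lemma 4.1, $N_0+\varepsilon|g|$ lies outside the closure of $\mathcal A(g,m,E)$ for every $\varepsilon>0$. So it suffices to show that such norms $N_0$ are dense. If $X$ is superreflexive, the uniformly smooth norms will do.

Let $\dim E<\infty$, $N\in\mathcal N(X)$ and $\eta>0$. By compactness, there are functionals $f_1,\dots,f_l$ with $|f_i|\le N$ on $X$ and $(1+\eta)\max_i|f_i|>N$ on the unit sphere of $E$. Choose $q\ge2$ with $l^{1/q}\le1+\eta$, and put
$$M=(1+\eta)\Big(\sum_i|f_i|^q\Big)^{1/q},\qquad N_0=\max\{N,M\}.$$
Then $N\le N_0\le(1+\eta)^2N$. Also $N_0=M$ at all points within a fixed positive distance of the unit sphere of $E$. The uniform smoothness of $\ell_q^l$ gives $\sigma^E_{N_0}(\tau)=o(\tau)$. □

**Lemma 4.3.** *Let $D$ be norm dense in $X^*$. If a shadow of $N$ contains a transversal arc, then $N\in\mathcal A(g,m,X)$ for some $g\in D$ and some $m$.*

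*Proof.* Let the arc be $g_0$-transversal and lie in $S_N(e)$. It is $g$-transversal for all $g$ near $2g_0$. Choose such a $g\in D$ with $g(e)\ne0$. Rescale $e$ so that $g(e)=1$, and multiply the arc by a positive scalar so that its crossing point is a unit vector. Then take $m$ large. □

**Theorem 4.1.** *Let $X$ be a separable superreflexive Banach space with $\dim X\ge3$. For most equivalent norms on $X$, the only downward or upward isotone cones are $\{0\}$ and the rays.*

*Proof.* The dual $X^*$ has a countable dense subset. By Lemmas 2.1, 4.2 and 4.3, most norms are uniformly convex and have no transversal arc in any shadow. Apply Theorem 3.1. □

Without superreflexivity, Lemma 4.2 requires the crossing point to lie in a finite-dimensional subspace chosen in advance. We arrange this by the Borsuk–Ulam argument of Krein, Krasnosel'skii and Milman.

**Theorem 4.2.** *Let $X$ be a separable Banach space with $\dim X\ge3$. For most equivalent norms on $X$, every finite-dimensional downward or upward isotone cone is trivial.*

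*Proof.* By Theorem 4.1, we may assume that $\dim X=\infty$. Let $D$ be a countable weak\* dense subset of $X^*$. For $g\in D$ and $n\ge2$, fix a subspace $E_{g,n}\subseteq\ker g$ of dimension $n+1$. Every separable space has an equivalent strictly convex norm. So, by Lemmas 2.1 and 4.2, most norms $N$ are strictly convex and belong to none of the sets $\mathcal A(g,m,E_{g,n})$.

Suppose that such an $N$ has an isotone cone of finite dimension $n\ge2$. Take $Y$, $C$ and $e$ from Lemma 3.2. The functionals that exceed 1 on the unit vectors of $C$ form a nonempty weak\* open set. Hence some $g\in D$ satisfies $g\ge\|\cdot\|$ on $C$. In particular $g(e)>0$, and we may assume that $g(e)=1$.

The metric projection $P_Y$ for the norm $N$ is an odd continuous map from the unit sphere of $E_{g,n}$ to the $n$-dimensional space $Y$. By the Borsuk–Ulam theorem, it has a zero $z$. Lemma 3.2 gives a $g$-transversal arc in $S_N(e)$ with crossing point $z$. Thus $N\in\mathcal A(g,m,E_{g,n})$ for large $m$, a contradiction. □

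## 5. Existence of nontrivial isotone cones

In this section we examine the limits of Theorem 4.1. First, its restriction on the dimension is necessary.

**Example 5.1.** Every normed plane contains a two-dimensional isotone cone with single-valued metric projection.

*Proof.* The smooth points of the dual unit sphere are dense in it. Choose two independent ones, $f_1$ and $f_2$, with $\|f_1+f_2\|<1$. Use the coordinates $x_i=f_i(x)$, and let $K=\{x:x_1,x_2\ge0\}$. Each $f_i$ takes the value 1 at a unique unit vector $u_i$. From $\|f_1+f_2\|<1$ we get $u_1=(1,-\alpha)$ and $u_2=(-\beta,1)$ with $\alpha,\beta>0$.

Let $x\notin K$ have a nearest point $x'$ with $x'_1=0<x'_2$. By (F2), $x'-x$ is a positive multiple of $u_1$. Hence $x_1<0<x_2+\alpha x_1$ and $x'=(0,x_2+\alpha x_1)$. Conversely, under these inequalities, this point is the unique nearest point to $x$ even in the half-plane $\{f_1\ge0\}$. The other edge is treated in the same way, and all remaining $x\notin K$ project to $0$. Thus
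$$P_K(x)=\big((x_1-\beta x_2^-)^+,\ (x_2-\alpha x_1^-)^+\big),$$
where $s^\pm=\max\{\pm s,0\}$. This map is increasing. □

The next lemma adapts the usual comparison argument for complementarity problems with Z-matrices (see [3]).

**Lemma 5.1.** *Let $X$ be strictly convex, let $T:\mathbb R^n\to X$ be linear and injective, and let $p>1$. Suppose that, for each $x\in X$, the function $c\mapsto\|Tc-x\|^p$ is a pointwise limit of strongly convex $C^2$ functions whose inverse Hessians are Z-matrices everywhere. Then $K=T(\mathbb R^n_+)$ is isotone.*

*Proof.* Let $\Psi$ be one of the approximating functions, and let $z(b)$ minimize $\Psi(c-b)$ over $c\in\mathbb R^n_+$. By (F3), $Tz(b)$ tends to $P_K(x+Tb)$ along the approximation. So it suffices to show that $b\le b'$ implies $z(b)\le z(b')$ coordinatewise.

Write $z=z(b)$ and $y=\nabla\Psi(z-b)$, and define $z',y'$ similarly. Then $y\ge0$ and $y_iz_i=0$ for all $i$, and likewise for $y',z'$. Put $w=y'-y$. Integrating the derivative of $(\nabla\Psi)^{-1}$ from $y$ to $y'$ gives
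$$z'-z=b'-b+Mw,$$
where $M$ is a positive definite Z-matrix. If $w_i>0$, then $z_i'=0$. Hence
$$0\ge w^+\cdot(z'-z)\ge w^+\cdot Mw\ge w^+\cdot Mw^+,$$
and so $w\le0$. If $z_i>0$, then $y_i=0$ and therefore $w_i=0$. This gives $(Mw)_i\ge0$ and $z_i'\ge z_i$. If $z_i=0$, then $z'_i\ge z_i$ trivially. □

Let $\delta$ and $\rho$ denote the moduli of convexity and smoothness. They are of power type 2 if $\delta(\varepsilon)\ge c\varepsilon^2$ and $\rho(\tau)\le C\tau^2$, respectively, for positive constants $c,C$.

**Theorem 5.1.** *If both moduli of $X$ are of power type 2, then every two-dimensional subspace of $X$ is spanned by an isotone cone.*

*Proof.* Under these hypotheses the duality mapping $J$, which is the derivative of $\frac12\|\cdot\|^2$, satisfies
$$\langle x-y,Jx-Jy\rangle\ge A\|x-y\|^2,\qquad\|Jx-Jy\|\le B\|x-y\|$$
for some $A,B>0$ (see [14]). In the given subspace, take independent unit vectors $e_1,e_2$ with $\|e_1-e_2\|\le A/B$. For $y\in X$ and $t>0$,
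$$\langle e_1,J(y+te_2)-Jy\rangle\ge At-Bt\|e_1-e_2\|\ge0.$$
So $\Psi(c)=\|c_1e_1+c_2e_2-x\|^2$ is strongly convex, and $\partial_1\Psi$ is nondecreasing in $c_2$. The mollifications of $\Psi$ are strongly convex and have nonnegative mixed derivatives. Their inverse Hessians are therefore Z-matrices, and Lemma 5.1 applies. □

**Theorem 5.2.** *Let $X$ be a separable Hilbert space with $\dim X\ge3$. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(\tau)/\tau^2\to\infty$ as $\tau\to0$. Then $X$ has an equivalent norm with modulus of convexity of power type 2, with $\rho(\tau)=O(\omega(\tau))$, and with only trivial isotone cones.*

*Proof.* Write $\sigma_M=\sigma^X_M$. For a Hilbertian norm $M$, the triangle inequality and the parallelogram law give
$$M(z+u)+M(z-u)-2M(z)\le\min\{2M(u),\ M(u)^2/M(z)\}.\tag{4}$$
Let $N_0$ be a finite sum of equivalent Hilbertian norms, so that $\sigma_{N_0}(\tau)\le B\tau^2$ for some $B>0$. Fix $g$ and $m$. For small $\varepsilon>0$, put
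$$h=\frac{\varepsilon}{2B(m+1)^2},\qquad M_\varepsilon=\varepsilon\sqrt{g^2+(h/16)^2\|\cdot\|^2}.$$
Since $d(M_\varepsilon,\varepsilon|g|)\le\varepsilon h/16$, Lemma 4.1 shows that $N_0+M_\varepsilon$ has positive distance from $\mathcal A(g,m,X)$. By (4), $\sigma_{M_\varepsilon}(\tau)\le C\min\{\varepsilon\tau,\tau^2\}$, with $C$ independent of $\varepsilon$. Consequently,
$$d(M_\varepsilon,0)\to0\quad\text{and}\quad\sup_{0<\tau\le1}\frac{\sigma_{M_\varepsilon}(2\tau)}{\omega(\tau)}\to0\qquad\text{as }\varepsilon\to0.$$

List the sets $\mathcal A(g,m,X)$, with $g$ in a countable dense subset of $X^*$, as $\mathcal A_1,\mathcal A_2,\dots$. By the preceding paragraph, we can successively choose equivalent Hilbertian norms $M_j$ such that $\|\cdot\|+M_1+\dots+M_j$ has distance at least $d_j>0$ from $\mathcal A_j$, and
$$d(M_j,0)\le2^{-j}\min\{1,d_1,\dots,d_{j-1}\},\qquad\sigma_{M_j}(2\tau)\le2^{-j}\omega(\tau)\quad(0<\tau\le1).$$
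The norm $N=\|\cdot\|+\sum_jM_j$ belongs to no $\mathcal A_j$, and $\|\cdot\|\le N\le2\|\cdot\|$. Its modulus of smoothness satisfies $2\rho(\tau)\le\sigma_N(2\tau)\le4\tau^2+\omega(\tau)$.

Let $N(x)=N(y)=1$, $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$. Then $N(x-y)\le2N(\hat x-\hat y)/N(\hat x)\le4\|\hat x-\hat y\|$, and
$$2-N(x+y)\ge\|x\|+\|y\|-\|x+y\|=\frac{\|x\|\,\|y\|\,\|\hat x-\hat y\|^2}{\|x\|+\|y\|+\|x+y\|}\ge\frac{\|\hat x-\hat y\|^2}{16}.$$
So $N$ has modulus of convexity of power type 2. Lemma 4.3 and Theorem 3.1 complete the proof. □

## 6. Finite-dimensional isotone cones in $L_p$

In this section $(\Sigma,\mu)$ is a nonatomic $\sigma$-finite measure space, $1<p<\infty$, $p\ne2$, and $L_p=L_p(\Sigma,\mu)$. Two functions are *disjoint* if their product vanishes almost everywhere.

**Definition 6.1.** A *core* is a family in $L_p$ of one of the following types:

(I) two linearly independent functions $e_1,e_2$ with $e_1e_2\ge0$ almost everywhere;

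(II) functions $e_1,\dots,e_m$, $m\ge3$, such that for some $0<\gamma<1$ the $m$ functions $e_i-\gamma e_{i+1}$, where $e_{m+1}=e_1$, are nonzero and pairwise disjoint.

A *branching system* is obtained from a finite, possibly empty, union of mutually disjoint cores by finitely many steps. In each step one chooses a nonzero $u\in L_p$ disjoint from all present members and does one of the following:

(a) adjoin $u$;

(b) adjoin $e_i+u$, where $e_i$ is a present member;

(c) replace a present member $e_i$ by $e_i+u$.

Every branching system is linearly independent. For example, attach disjoint nonzero functions to the vertices of a finite rooted tree. The sums along the paths starting at the root form a branching system. Gram matrices of systems without cores are ultrametric, and the inverse Z-property of such matrices goes back to [11].

Call a spanning set $R\subseteq\mathbb R^n$ *admissible* if the normal $c$ of every linear hyperplane spanned by points of $R$ satisfies
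$$c_ic_j\le0\quad\text{for all }i\ne j.\tag{5}$$
That is, $c$ has at most one positive entry and at most one negative entry. Admissibility is preserved when $R$ is replaced by the set of all scalar multiples of its points. We write $\delta_1,\dots,\delta_n$ for the standard basis of $\mathbb R^n$.

**Theorem 6.1.** *For a cone $K\subseteq L_p$ of finite dimension $n\ge1$, the following are equivalent:*

(i) *$K$ is isotone;*

(ii) *$K$ is generated by linearly independent functions $e_1,\dots,e_n$ such that $\mathbf e=(e_1,\dots,e_n)$ takes its values, almost everywhere, in an admissible set;*

(iii) *$K$ is generated by a branching system.*

*Proof.* For the equivalence of (i) and (ii), we first change the density. Let $Y=\operatorname{span}K$, and let $h$ be the sum of the absolute values of a basis of $Y$. The values of $x$ outside $\Omega=\{h>0\}$ do not affect $P_K(x)$, and $x\mapsto x/h$ is an isometry of $L_p(\Omega,\mu)$ onto $L_p(\Omega,h^p\mu)$. This change affects neither (i) nor (ii). So we may assume that $\mu$ is finite and that the functions in $Y$ are bounded.

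**(i) implies (ii).** We linearize $P_K$ to a weighted least squares projection, as was done for subspaces in [8]. The absence of atoms lets us prescribe the weight.

Let $w$ be measurable and bounded between two positive constants, and put $r=w^{1/(p-2)}$. By Lyapunov's convexity theorem, there is a measurable function $s$ with values $\pm1$ such that $\int sr^{p-1}y\,d\mu=0$ for all $y\in Y$. Let $v=sr$. Taylor's formula gives, for $y,z\in Y$,
$$\lim_{\varepsilon\downarrow0}\frac{\|v+\varepsilon(y-z)\|^p-\|v\|^p}{\varepsilon^2}=\frac{p(p-1)}2\int w(y-z)^2\,d\mu.$$
The quotient on the left is convex in $z$, and it is minimized over $K$ at $\varepsilon^{-1}P_K(v+\varepsilon y)$. This minimizer is increasing in $y$. By (F3), $K$ is isotone in the Euclidean space $Y$ with inner product $\int wyz\,d\mu$.

By the Isac–Németh Theorem, $K$ is generated by a basis $e_1,\dots,e_n$, and the inverse of
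$$G_w=\int w\,\mathbf e\,\mathbf e^{T}d\mu$$
is a Z-matrix. The generators are unique up to order and positive factors, so the same basis works for every $w$. By continuity, the adjugate $\operatorname{adj}G_w$ is a Z-matrix for every bounded $w\ge0$.

Let $R$ be the essential range of $\mathbf e$, and let $r_1,\dots,r_{n-1}\in R$ be independent. Take $w=\sum_j1_{B_j}/\mu(B_j)$, where $B_j=\{|\mathbf e-r_j|<\eta\}$. As $\eta\to0$, we have $G_w\to\sum_jr_jr_j^T$. The adjugate of this limit is $cc^T$, where $c=r_1\times\dots\times r_{n-1}$ is the vector of signed maximal minors. Hence $c$ satisfies (5), and $R$ is admissible.

**(ii) implies (i).** The case $n=1$ is trivial. For $n\ge2$ and bounded $w\ge0$, the integral form of the Cauchy–Binet formula reads
$$\operatorname{adj}G_w=\frac1{(n-1)!}\int\!\cdots\!\int cc^T\prod_{j=1}^{n-1}w(t_j)\,d\mu(t_j),\qquad c=\mathbf e(t_1)\times\dots\times\mathbf e(t_{n-1}).$$
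By (5), this is a Z-matrix. Given $x\in L_p$, let $x_\eta$ be its truncation at $\pm1/\eta$, and put
$$\phi_\eta(s)=(s^2+\eta^2)^{p/2}+\eta^3s^2,\qquad\Psi_\eta(b)=\int\phi_\eta(b\cdot\mathbf e-x_\eta)\,d\mu.$$
Each $\Psi_\eta$ is $C^2$, and its Hessian at any point is $G_w$ for a bounded $w\ge2\eta^3$. By dominated convergence, $\Psi_\eta(b)\to\|b\cdot\mathbf e-x\|^p$ as $\eta\to0$. Lemma 5.1 applies.

**(iii) implies (ii).** A core of type (I) takes values in the admissible set $\{r:r_1r_2\ge0\}$. The values of a core of type (II) are multiples of the vectors of the basis dual to $(\delta_i-\gamma\delta_{i+1})_i$, and this dual basis is admissible. Disjoint unions preserve (ii), since a hyperplane spanned by points of $(R_1\times\{0\})\cup(\{0\}\times R_2)$ contains one of the two coordinate summands.

Steps (a) and (b) replace $R$ by $\{(r,\theta r_i):r\in R\}\cup\mathbb R\delta_{n+1}$, with $\theta=0$ or $1$. Each normal is a multiple of $\delta_{n+1}-\theta\delta_i$ or has the form $(c,0)$, where $c$ is a normal for $R$. So (5) holds.

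Step (c) replaces $R$ by $R\cup\mathbb R\delta_i$. A new hyperplane is spanned by $\delta_i$ and independent points $r_1,\dots,r_{n-2}\in R$. Extend these points to a basis in $R$, and let $c,c'$ be the last two vectors of the dual basis. Both satisfy (5), and the new normal is $c_i'c-c_ic'$. If $c_ic_i'=0$, it is a multiple of $c$ or $c'$. Otherwise we can normalize so that $c=\delta_i-\alpha\delta_j$ and $c'=\delta_i-\beta\delta_l$, with $\alpha,\beta\ge0$ and $j,l\neq i$. The normal is then $\beta\delta_l-\alpha\delta_j$, which satisfies (5).

**(ii) implies (iii).** We show that suitable positive multiples of $e_1,\dots,e_n$ form a branching system. Let $A_i$ be the set on which $\mathbf e$ is a nonzero multiple of $\delta_i$. After discarding a null set, we may assume that each $A_i$ is empty or has positive measure, and that the set $R$ of all multiples of values of $\mathbf e$ is admissible. We use induction on $n$ and, for fixed $n$, on the number of nonempty sets $A_i$. The case $n=1$ is step (a).

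*Case 1: some $A_i$ is nonempty.* Put $u=e_i1_{A_i}$, and let $\mathbf e'$ be obtained by replacing $e_i$ with $e_i-u$. Then $\mathbf e'$ takes values in $R$, and $u$ is disjoint from its components. If these components are independent, apply the induction hypothesis and step (c).

Otherwise they satisfy a relation $c\cdot\mathbf e'=0$, which is unique up to a factor and has $c_i\ne0$. By uniqueness, the values of $\mathbf e'$ outside a null set span $c^\perp$. So (5) gives $e_i-u=\theta e_j$ for some $j\ne i$ and $\theta\ge0$. Since $\delta_i\in R$, deleting the $i$th coordinate maps $R$ onto an admissible subset of $\mathbb R^{n-1}$. Apply the induction hypothesis to $(e_j)_{j\ne i}$, followed by step (a) or (b).

*Case 2: all $A_i$ are empty.* Take any basis $b_1,\dots,b_n$ in $R$, with dual basis $c^1,\dots,c^n$. By (5), each $c^j$ has at most two nonzero entries. Each index $i$ lies in at least two of their supports, because $\delta_i=\sum_jc^j_ib_j$ does not belong to $R$. Counting gives:

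$$\text{each }c^j\text{ has exactly two nonzero entries, and each index lies in exactly two supports.}\tag{6}$$

Thus the supports are the edges of a disjoint union of cycles on $\{1,\dots,n\}$, where cycles of length two are allowed. Orient each cycle. After changing the signs of some $b_j$, we may assume that each $c^j$ is positive at the tail of its edge and negative at the head.

Let $r=\sum_j\lambda_jb_j\in R$, and suppose that $\lambda_j\lambda_l\ne0$ with $j\ne l$. We claim that the edges $j$ and $l$ form a cycle of length two. Replacing $b_j$ by $r$ gives another basis in $R$. Its dual basis consists of $c^j/\lambda_j$ and the vectors
$$\tilde c^{\,k}=c^k-(\lambda_k/\lambda_j)c^j,\qquad k\ne j,$$
and it also satisfies (6). Considering $\tilde c^{\,l}$, we see that the edges $j$ and $l$ meet.

Suppose that they share only one vertex $i$. Then (6) forces $\tilde c^{\,l}_i=0$, so that
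$$\lambda_l/\lambda_j=c^l_i/c^j_i<0.\tag{7}$$
By (6), the index $i$ lies in the support of some $\tilde c^{\,k}$ with $k\ne j,l$. Since $c^k_i=0$, we get $\lambda_k\ne0$. The edges $j,k,l$ therefore meet pairwise and form a triangle. Applying (7) to each pair shows that any two of $\lambda_j,\lambda_k,\lambda_l$ have opposite signs. This is impossible, and the claim follows.

The matrix with rows $c^j$ is block diagonal, with one block for each cycle. So each $b_j$ is supported on the vertices of its own cycle. By the claim, the families $(e_i)$ belonging to different cycles are mutually disjoint.

Consider a cycle of length two, say on $\{1,2\}$. A nonzero point $r\in R$ supported there, together with the $b_j$ of the other cycles, spans a hyperplane with normal $(r_2,-r_1,0,\dots,0)$. Hence $r_1r_2\ge0$, and we have a core of type (I).

On a cycle of length $m\ge3$, the claim shows that the nonzero functions $c^j\cdot\mathbf e$ are pairwise disjoint. After renumbering, they are $\alpha_je_j-\beta_je_{j+1}$ with $\alpha_j,\beta_j>0$. Their independence gives $\prod\alpha_j\ne\prod\beta_j$. Reversing the cycle if necessary, we may assume that $\gamma=(\prod\beta_j/\prod\alpha_j)^{1/m}<1$. A positive rescaling of the $e_j$ makes every ratio $\beta_j/\alpha_j$ equal to $\gamma$. This is a core of type (II). □

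**Corollary 6.1.** *Let $1<p,q<\infty$ with $p,q\ne2$. A finite-dimensional cone in $L_p\cap L_q$ is isotone in $L_p$ if and only if it is isotone in $L_q$.*

*Proof.* Condition (ii) does not involve the exponent. □

**Example 6.1.** In $L_2[0,1]$, orthonormal polynomials generate isotone cones of every finite dimension. For $p\ne2$, a finite-dimensional isotone cone of polynomials in $L_p[0,1]$ has dimension at most 2. Indeed, the span of a branching system with at least three members contains a nonzero function that vanishes on a set of positive measure. If any step was performed, some member vanishes on the support of the last function $u$. Otherwise the system contains two disjoint cores or a core of type (II). The bound is attained by the cone generated by $1$ and $t$.
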